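\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\R}{\mathbb R}

\title{A short proof of the accuracy bound for the multilinear Nystr\"om
approximation of tensors in Tucker format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilinear Nystr\"om method compresses a tensor of order $d$ to Tucker
format in one pass over its entries. Bucci and Robol proved that its error
exceeds the optimal one by a factor of at most $\rho((1+\tau)^d-1)$, where
$\rho$ and $\tau$ measure the quality of the right and left sketches.

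In this note, we derive their theorem from a single matrix factorization and
the inclusion--exclusion formula: each nonempty set $S$ of modes contributes at
most $\rho\tau^{|S|}$ to the factor. The proof uses no recurrence and assumes
no error bound for the randomized SVD or for the matrix Nystr\"om method. The
same formula gives the two error bounds for the stabilized algorithm.
\end{abstract}

\section{Introduction}

The number of entries of a tensor grows exponentially with its order, so large
tensors are usually kept in a low-rank format. For moderate orders a common
choice is the Tucker format, which consists of a small core and one factor
matrix per mode. When the data can be read only once, the core and the factors
have to be recovered from linear sketches.

For a matrix $A$, this is done by the generalized Nystr\"om (GN) approximant
$AX(Y^TAX)^\dagger Y^TA$ \cite{Nak,TYUC}, a one-pass counterpart of the
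rangefinder of Halko, Martinsson, and Tropp (HMT) \cite{HMT}. The multilinear
Nystr\"om method (MLN) of Bucci and Robol \cite{BR} applies a GN projection
along every mode; in exact arithmetic it agrees with the one-pass method of
Sun, Guo, Luo, Tropp, and Udell \cite{Sun}. The main accuracy result for MLN
\cite[Theorem~5.5]{BR} is the deterministic estimate
\begin{equation}\label{eq:intro}
  \|\A-\hA\|_F\le\varepsilon\rho\,\bigl((1+\tau)^d-1\bigr),
\end{equation}
where $\varepsilon$ bounds the best error at the target multilinear rank, and
$\rho,\tau$ depend on the sketches.

The proof in \cite{BR} writes the error as a telescopic sum over partially
projected tensors. It adapts the analysis of GN to each increment, invokes the
deterministic HMT bound, and solves the resulting recurrence by inverting a
triangular Toeplitz matrix. Telescopic sums also underlie the later analysis of
a sequential variant by Bucci and Hashemi \cite{BH}, and that of tree tensor
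networks by Bucci and Verzella \cite{BV}, which follows Kressner,
Vandereycken, and Voorhaar \cite{KVV}. The shortest earlier route to
\eqref{eq:intro} that we know is to specialize the approach of
\cite[Lemmas~6.1 and~6.2]{BV} to the Tucker format. This avoids the Toeplitz
matrix, but the telescopic sum must still be combined with three estimates: the
HMT bound, the comparison of GN with HMT, and a bound for the projections
acting along the other modes.

In this work, we expand the error in the complementary projections alone. No
partially projected tensor appears, so the third estimate is not needed. The
other two come from one factorization (Lemma~\ref{lem:factor}), applied once to
each sketch, and the constant in \eqref{eq:intro} is just
$\sum_{S\ne\emptyset}\tau^{|S|}$. Beyond elementary matrix algebra, we assume
only the Eckart--Young theorem.

The tools are not new. The factorization is a form of the residual formula for
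sketched least squares, as used in \cite{Nak,TYUC}. Bounding the rangefinder
error through an oblique projection built on singular vectors is an idea found
in \cite[Section~3.3]{Nak} and, for column selection, in \cite{SE}. The
expansion is the Boolean sum formula familiar from multivariate interpolation
\cite{Gor}, and a related sum over sets of modes is used in
\cite[Lemma~C.1]{Sun} to estimate the expected error in the core for Gaussian
sketches. Our contribution is the short proof obtained by putting them together.

\section{Preliminary concepts and notation}

We follow the notation of \cite{BR}. For $\A\in\R^{n_1\times\dots\times n_d}$,
the mode-$k$ matricization $\A_k$ is the matrix whose columns are the mode-$k$
fibers of $\A$, and the mode-$k$ product is defined by $(\A\times_kM)_k=M\A_k$.
In particular,
\begin{equation}\label{eq:mode}
  \|\A\times_kM\|_F=\|M\A_k\|_F\le\|M\|_2\|\A\|_F .
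\end{equation}
Products along distinct modes commute, so $\A\times_{k\in S}M_k$ is well
defined for any $S\subseteq\{1,\dots,d\}$.

The symbol $\dagger$ denotes the Moore--Penrose inverse, and $\mathrm{orth}(M)$
is the orthonormal factor in an economy-size QR factorization of $M$. If $U$
has orthonormal columns, $U_\perp$ is any matrix for which $[U\ U_\perp]$ is
square and orthogonal. Empty matrices have norm zero.

We write $\A\in\mathcal T_\varepsilon(r_1,\dots,r_d)$ if there is a tensor
$\mathcal B$ with $\|\A-\mathcal B\|_F\le\varepsilon$ and
$\operatorname{rank}\mathcal B_k\le r_k$ for all $k$. Here
$1\le r_k\le\min\{n_k,\prod_{i\ne k}n_i\}$. Let the columns of $V_k$ be $r_k$
leading right singular vectors of $\A_k$. The Eckart--Young theorem \cite{EY}
states that $\|\A_kV_{k\perp}\|_F$ is the Frobenius distance from $\A_k$ to the
matrices of rank at most $r_k$. Hence
\begin{equation}\label{eq:EY}
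  \|\A_kV_{k\perp}\|_F\le\varepsilon
  \qquad\text{for }\A\in\mathcal T_\varepsilon(r_1,\dots,r_d).
\end{equation}

\section{Sketched projections for matrices}

This section contains the only fact about sketching that we need.

\begin{lemma}\label{lem:factor}
Let $U$ have orthonormal columns and let $Z^TU$ have full column rank. Then
there is a matrix $L$ such that
\[
  I-U(Z^TU)^\dagger Z^T=LU_\perp^T,
  \qquad
  \|L\|_2\le\sqrt{1+\|(Z^TU)^\dagger\|_2^2\,\|Z^TU_\perp\|_2^2}.
\]
\end{lemma}

\begin{proof}
Set $G=(Z^TU)^\dagger Z^TU_\perp$ and $L=U_\perp-UG$. Both sides of the
identity map $U$ to $0$ and $U_\perp$ to $L$. The bound follows from
$L^TL=I+G^TG$.
\end{proof}

\section{Multilinear Nystr\"om}

Given sketches $X_k\in\R^{(\prod_{i\ne k}n_i)\times r_k}$ and
$Y_k\in\R^{n_k\times(r_k+\ell_k)}$ with $\ell_k\ge0$, the MLN approximant is
\begin{equation}\label{eq:mln}
  \hA=\A\times_{k=1}^d\mathcal P_k,
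  \qquad
  \mathcal P_k=\A_kX_k(Y_k^T\A_kX_k)^\dagger Y_k^T .
\end{equation}
We set $Q_k=\mathrm{orth}(\A_kX_k)$ and work under the conditions
\begin{equation}\label{eq:rank}
  \operatorname{rank}(Y_k^TQ_k)=\operatorname{rank}(X_k^TV_k)=r_k,
  \qquad k=1,\dots,d.
\end{equation}
Both are implicit in \cite[Theorem~5.5]{BR}: the first is a hypothesis of
Lemmas~5.2 and~5.3 there, and the second is a hypothesis of the HMT bound.
Section~\ref{sec:examples} shows that \eqref{eq:intro} is false without either
of them.

As usual, $\A_kX_k$ may be replaced by $Q_k$ in \eqref{eq:mln}. Indeed, if
$\A_kX_k=Q_kT_k$ with $T_k$ invertible, then
$(Y_k^TQ_kT_k)^\dagger=T_k^{-1}(Y_k^TQ_k)^\dagger$, so that
\begin{equation}\label{eq:res}
  \hA=\A\times_{k=1}^d(I-R_k),
  \qquad
  R_k:=I-Q_k(Y_k^TQ_k)^\dagger Y_k^T .
\end{equation}

\begin{remark}
Formula \eqref{eq:res} also holds when some $T_k$ is singular, a case not
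discussed separately in the proof in \cite{BR}. Let $\Sigma_k$ be the diagonal
matrix of the $r_k$ leading singular values of $\A_k$. Then
$\Sigma_k^2(V_k^TX_k)=V_k^T\A_k^TQ_kT_k$ is singular, and hence so is
$\Sigma_k$. Thus $\A_k=\A_kV_kV_k^T$, and $\A_kX_k=\A_kV_k(V_k^TX_k)$ has the
same range as $\A_k$. This range is fixed pointwise by $I-R_k$. It is also
fixed pointwise by $\mathcal P_k$, because
$Y_k^T\mathcal P_k\A_kX_k=Y_k^T\A_kX_k$ and $Y_k^T$ is injective on the range
of $Q_k$. Therefore $\A\times_k\mathcal P_k=\A=\A\times_k(I-R_k)$. Since mode
$k$ can be applied first, replacing $\mathcal P_k$ by $I-R_k$ leaves $\hA$
unchanged.
\end{remark}

\section{Properties of MLN}

In this section, we first prove \eqref{eq:intro} and then turn to the
stabilized method (SMLN).

\subsection{Accuracy of MLN}

The passage from matrices to tensors does not depend on how the $R_k$ are
constructed, so we state it for arbitrary matrices.

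\begin{lemma}\label{lem:expand}
Let $R_k\in\R^{n_k\times n_k}$ satisfy $\|R_k\|_2\le t$ and
$\|R_k\A_k\|_F\le t\delta$ for $k=1,\dots,d$. Then
\[
  \|\A-\A\times_{k=1}^d(I-R_k)\|_F\le\delta\,\bigl((1+t)^d-1\bigr).
\]
\end{lemma}

\begin{proof}
Multiplying out the product gives
\begin{equation}\label{eq:expand}
  \A-\A\times_{k=1}^d(I-R_k)
  =\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{|S|+1}\,\A\times_{k\in S}R_k .
\end{equation}
In each term, by \eqref{eq:mode}, the first mode product yields a tensor of
norm at most $t\delta$, and each further one multiplies the norm by at most
$t$. So the sum has norm at most
$\sum_{S\ne\emptyset}\delta\,t^{|S|}=\delta((1+t)^d-1)$.
\end{proof}

\begin{theorem}[Deterministic accuracy bound {\cite[Theorem~5.5]{BR}}]
\label{thm:main}
Let $\A\in\mathcal T_\varepsilon(r_1,\dots,r_d)$, and let $\hA$ be given by
\eqref{eq:mln} with sketches satisfying \eqref{eq:rank}. Define
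\begin{align*}
  \tau&=\max_k\sqrt{1+\|(Y_k^TQ_k)^\dagger\|_2^2\,\|Y_k^TQ_{k\perp}\|_2^2},\\
  \rho&=\max_k\sqrt{1+\|(X_k^TV_k)^\dagger\|_2^2\,\|X_k^TV_{k\perp}\|_2^2}.
\end{align*}
Then $\|\A-\hA\|_F\le\varepsilon\rho\,((1+\tau)^d-1)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:factor}, applied to $(Q_k,Y_k)$ and to $(V_k,X_k)$, gives
\[
  R_k=L_kQ_{k\perp}^T,
  \qquad
  I-V_k(X_k^TV_k)^\dagger X_k^T=K_kV_{k\perp}^T,
\]
with $\|L_k\|_2\le\tau$ and $\|K_k\|_2\le\rho$. The first identity shows that
$\|R_k\|_2\le\tau$ and $R_k\A_kX_k=0$. Transposing the second and multiplying
it on the left by $R_k\A_k$, we therefore get
\[
  R_k\A_k=R_k\,(\A_kV_{k\perp})\,K_k^T .
\]
By \eqref{eq:EY}, $\|R_k\A_k\|_F\le\tau\varepsilon\rho$. Now apply
Lemma~\ref{lem:expand} to \eqref{eq:res} with $t=\tau$ and
$\delta=\varepsilon\rho$.
\end{proof}

\begin{remark}
One further estimate improves the constant. With $G_k$ as in the proof of
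Lemma~\ref{lem:factor}, we have $I-R_k=Q_k[I\ G_k][Q_k\ Q_{k\perp}]^T$, so
$\|I-R_k\|_2^2=1+\|G_k\|_2^2\le\tau^2$. The terms of \eqref{eq:expand} with
$\max S=k$ add up to $\A\times_kR_k\times_{i<k}(I-R_i)$, whence
\[
  \|\A-\hA\|_F\le\varepsilon\rho\,(\tau+\tau^2+\dots+\tau^d).
\]
This grouping recovers the telescopic sum of \cite{BR,BV,KVV}. Bounding it by
products of projector norms, an option set aside in \cite[Section~5.1]{BR} as
too pessimistic, thus loses nothing with respect to \eqref{eq:intro}.
\end{remark}

\subsection{Accuracy and stability of SMLN}

In SMLN the pseudoinverses are truncated, and in floating-point arithmetic they
are also perturbed. The resulting matrices need not be projections, but
Lemma~\ref{lem:expand} does not require this.

\begin{corollary}\label{cor:smln}
Let $W_k,Y_k\in\R^{n_k\times(r_k+\ell_k)}$ be arbitrary. Set
$\widetilde\varepsilon=\max_k\|\A-\A\times_kW_kY_k^T\|_F$, and let
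$\widetilde\tau\ge1+\max_k\|W_kY_k^T\|_2$. Then
\[
  \|\A-(\A\times_{k=1}^dY_k^T)\times_{k=1}^dW_k\|_F
  \le\frac{\widetilde\varepsilon}{\widetilde\tau}
  \bigl((1+\widetilde\tau)^d-1\bigr).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:expand} with $R_k=I-W_kY_k^T$, $t=\widetilde\tau$, and
$\delta=\widetilde\varepsilon/\widetilde\tau$.
\end{proof}

The accuracy bound for SMLN in \cite[Section~5.2]{BR} is the case
$W_k=\A_kX_k(Y_k^T\widetilde\A_kX_k)^\dagger_\epsilon$, where $\widetilde\A_k$
is a perturbation of $\A_k$ and the subscript means that singular values up to
$\epsilon$ are discarded. The stability bound in \cite[Section~5.3]{BR} is the
case where $W_k$ is the computed factor and
$\widetilde\tau=1+\max_k\|W_k\|_2\|Y_k\|_2$. The sizes of
$\widetilde\varepsilon$ and $\widetilde\tau$ are a separate question about
matrices, which is studied in \cite{BR,Nak} and which we do not revisit.

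\section{Examples}\label{sec:examples}

We close with a small tensor that illustrates both the sharpness of
Theorem~\ref{thm:main} and the role of \eqref{eq:rank}. Let $d\ge2$, $n_k=3$,
$r_k=\ell_k=1$, and $0<\varepsilon<1$, and take
\[
  \A=e_1^{\otimes d}+\varepsilon e_2^{\otimes d}
  \in\mathcal T_\varepsilon(1,\dots,1).
\]
With $f_j=e_j^{\otimes(d-1)}$, we have $\A_k=e_1f_1^T+\varepsilon e_2f_2^T$ and
$V_k=f_1$.

First choose $X_k=f_1$ and $Y_k=[e_1+se_2,\ e_3]$ with $s\ge1$. Then $\rho=1$,
$\tau=\sqrt{1+s^2}$, and $\mathcal P_k=e_1(e_1+se_2)^T$. Hence
\[
  \hA=(1+\varepsilon s^d)\,e_1^{\otimes d},
  \qquad
  \|\A-\hA\|_F=\varepsilon\sqrt{1+s^{2d}} .
\]
For fixed $d$, the ratio of this error to the bound tends to $1$ as
$s\to\infty$. This gives an exact instance of the exponential growth observed
numerically in \cite{BR} for unfavorable sketches.

Next choose $Y_k=[e_2,\ e_3]$. For $X_k=f_1$, only the condition on $Y_k^TQ_k$
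fails, and we get $\rho=\tau=1$ and $\hA=0$. For $X_k=f_2$, only the condition
on $X_k^TV_k$ fails, and we get $\rho=1$, $\tau=\sqrt2$, and
$\hA=\varepsilon e_2^{\otimes d}$. In both cases the error is at least $1$,
while the right-hand side of \eqref{eq:intro} tends to $0$ with $\varepsilon$.

\section{Conclusions}

We have given a short proof of the deterministic bound of Bucci and Robol, with
the same hypotheses and the same constant. One factorization controls both the
left and the right sketches, and one expansion over sets of modes carries the
matrix estimate to tensors. Because the expansion holds for arbitrary matrices,
it replaces all three recurrences used in \cite{BR} for the plain, stabilized,
and floating-point versions of the method.

The argument uses the fact that products along distinct modes commute. In
tensor trains and general tree networks the projections act on nested sets of
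modes and need not commute, so the best form of the analysis for those formats
is a separate question.

\end{document}
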